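# SHARP STABILITY OF THE $d$-MONOTONE CHARACTERIZATION OF ARCHIMEDEAN COPULAS

Claude

*Autonomous unpublished manuscript*

McNeil and Nešlehová proved that an Archimedean generator yields a $d$-dimensional copula exactly when it is $d$-monotone. A sharp quantitative form of this theorem is established here. Suppose only that every box receives mass at least $-\delta$. The largest possible uniform distance from the generator to the $d$-monotone generators is determined, up to absolute constants, for all $3\le d\le\infty$ and $0<\delta\le 1/e$. For fixed finite $d\ge3$ it has order $\delta^{2/(d-1)}$, so that linear stability holds in dimension three and fails from dimension four on. Its supremum over $d$ has order $1/\log(1/\delta)$. For $d=\infty$, the case of Kimberling's theorem, it has order $1/\log^2(1/\delta)$. In contrast, the representation by $\ell_1$-norm symmetric distributions is shown to be linearly stable in each finite dimension.

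## 1. Introduction

An Archimedean generator $\psi$ defines the function
$$
C_\psi(\mathbf u)=\psi\bigl(\psi^{-1}(u_1)+\cdots+\psi^{-1}(u_d)\bigr),\qquad \mathbf u\in[0,1]^d. \tag{1.1}
$$
It is a copula when it gives nonnegative mass to every box. McNeil and Nešlehová [12, Theorems 2.2 and 3.1] showed that this happens precisely when $\psi$ is $d$-monotone (see also [11]), and that $C_\psi$ is then the survival copula of an $\ell_1$-norm symmetric distribution. By Kimberling's earlier theorem [9], the generators that work in all dimensions are the completely monotone ones.

Later work has carried these ideas to Archimax copulas [2], nested copulas [15] and survival functions with several $\ell_1$-symmetric blocks [14]. Dietrich [6] recently proved identifiability from the Kendall distribution. These results concern exactly nonnegative masses. So does the finite de Finetti theorem of Diaconis and Freedman [3], which places every $d$-monotone generator within $O(1/d)$ of a completely monotone one. Negative box masses have been studied for general quasi-copulas [1, 4].

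The question considered here is how much of the characterization survives when small negative masses are allowed. For $d=2$ the answer follows from the theorem of Hyers and Ulam [8] on approximately convex functions, which is the closest earlier result; see also [5, 13]. I am not aware of a corresponding result for $d\ge3$. This paper finds the exact order of the error, jointly in the dimension and in the size of the violation. The answer changes character between dimensions three and four. A change at the same order is known in shape-preserving approximation [10].

Section 2 states the main theorem, and Section 3 constructs generators that attain its bounds. Section 4 treats the $\ell_1$-norm symmetric representation and passes from generators to copulas. Section 5 comments on numerical verification. The longer proofs are in the appendices.

## 2. Approximate Archimedean copulas in a given dimension

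Let $\mathcal C_0$ be the space of continuous functions on $[0,\infty)$ that vanish at infinity. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to the uniform norm. We write $a\lesssim b$ if $a\le cb$ with an *absolute* constant $c$, and $a\asymp b$ if also $b\lesssim a$. Throughout,
$$
n=d-1,\qquad \nabla_hf(x)=f(x)-f(x+h),
$$
and $\nabla_\infty$ is the identity on $\mathcal C_0$.

A *generator* is a nonincreasing $\psi\in\mathcal C_0$ with $\psi(0)=1$ that is strictly decreasing where it is positive. As usual, $\psi^{-1}(0)=\inf\{x:\psi(x)=0\}$. Let $\mathcal M_d$ be the cone of functions
$$
x\mapsto\int(1-x/r)_+^{d-1}\,\nu(dr),
$$
where $\nu$ is a finite positive measure on $(0,\infty)$. By Williamson's theorem [17], in the form of [12, Corollary 3.1], the set of $d$-monotone generators is $\Psi_d=\{\varphi\in\mathcal M_d:\varphi(0)=1\}$. The set $\Psi_\infty=\bigcap_d\Psi_d$ consists of the Laplace transforms of strictly positive random variables.

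**Definition 2.1.** The *defect* of $f\in\mathcal C_0$ in dimension $d$ is
$$
\delta_d(f)=\sup\{-\nabla_{h_1}\cdots\nabla_{h_d}f(x):\ x,h_1,\dots,h_d\ge0\},
$$
and $\delta_\infty(f)=\sup_d\delta_d(f)$. For a generator $\psi$ and $2\le d\le\infty$, put $\rho_d(\psi)=\operatorname{dist}(\psi,\Psi_d)$. The *modulus of stability* is
$$
\Omega_d(\delta)=\sup\{\rho_d(\psi):\ \psi\text{ a generator},\ \delta_d(\psi)\le\delta\}.
$$

The function (1.1) gives mass $\nabla_{h_1}\cdots\nabla_{h_d}\psi(\sum x_i)$ to the box $\prod[\psi(x_i+h_i),\psi(x_i)]$, and every box in $[0,1]^d$ has this form with $h_i\le\infty$. Hence $\delta_d(\psi)\le\delta$ *means exactly that $C_\psi$ gives mass at least $-\delta$ to every box.*

Letting $h_d\to\infty$ shows that $\delta_{d-1}\le\delta_d$. For finite $d$ we also have
$$
2^{-d}\delta_d(\psi)\le\rho_d(\psi)\le\min\{1,\,2\operatorname{dist}(\psi,\mathcal M_d)\}. \tag{2.1}
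$$
The first inequality holds because a difference of order $d$ has $2^d$ terms. For the second, note that a nonzero $\varphi\in\mathcal M_d$ satisfies $\|\varphi/\varphi(0)-\varphi\|=|1-\varphi(0)|\le\|\psi-\varphi\|$.

The bivariate case is covered by the following known form of the Hyers–Ulam theorem [8, 13].

**Proposition 2.1.** *Let $F$ be continuous on an interval, with $\nabla_h^2F\ge-\delta$ wherever this difference is defined. Then the lower convex envelope $G$ of $F$ satisfies $F-\delta\le G\le F$. In particular, $\rho_2(\psi)\le\delta_2(\psi)$ for every generator.*

The first new step is that linear stability persists in dimension three. No monotonicity is assumed here, which will matter later.

**Proposition 2.2.** *Every $f\in\mathcal C_0$ satisfies $\operatorname{dist}(f,\mathcal M_3)\le3\delta_3(f)$. In particular, $\rho_3(\psi)\le6\delta_3(\psi)$ for every generator.*

The main result covers all remaining dimensions.

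**Theorem 2.1.** *Let $3\le d\le\infty$ and $0<\delta\le1/e$. Put $n=d-1$ and $L=\log(1/\delta)$. Then $\Omega_d(\delta)\asymp\omega_d(\delta)$, with constants independent of both $d$ and $\delta$, where*
$$
\omega_d(\delta)=
\begin{cases}
\dfrac{\delta^{2/n}}{n},& n\le L,\\[3mm]
\dfrac1{LH},\quad H=\min\{L,\ 1+\log(n/L)\},& n>L.
\end{cases}
$$

The two propositions and the upper bound are proved in Appendix A, and the lower bound in Section 3. Since $\Psi_d$ is uniformly closed, letting $\delta\to0$ gives back the necessity of $d$-monotonicity in [12] and of complete monotonicity in [9].

**Corollary 2.1.**

(i) *For $3\le d<\infty$, every generator satisfies $\rho_d(\psi)\lesssim\delta_d(\psi)^{2/(d-1)}$. The exponent cannot be increased, even if the constant may depend on $d$.*

(ii) *For $0<\delta\le1/e$,*
$$
\sup_{d\ge3}\Omega_d(\delta)\asymp\frac1{\log(1/\delta)},\qquad \Omega_\infty(\delta)\asymp\frac1{\log^2(1/\delta)}.
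$$

*Proof.* If $n>L$ or $\delta>1/e$, then $\delta^{2/n}\ge e^{-2}$, while $\rho_d\le1$. The rest of (i) is the first case of the theorem. For (ii), note that $\delta^{2/n}/n=(L/n)e^{-2L/n}/L\le1/L$ and $H\ge1$. The order $1/L$ is attained at $n=\lfloor L\rfloor+1$. Finally, $H=L$ when $d=\infty$. □

## 3. Generators that attain the bounds

Two families are needed. The first perturbs the generator $(1-x)_+^{d-1}$ of the lower bound copula in [12] by splitting its multiple root. The second perturbs the generator $e^{-x}$ of the independence copula. Both propositions are proved in Appendix B.

**Proposition 3.1.** *Let $3\le d<\infty$, $j=\lceil n/2\rceil$ and $0<\eta\le1$. The generator*
$$
\psi(x)=(1-x)_+^{\,j}\Bigl(1-\frac x{1+\eta}\Bigr)^{n-j}
$$
*satisfies $\delta_d(\psi)\le(48\eta)^n$ and $\rho_d(\psi)\ge\eta^2/(3072n)$.*

**Example 3.1.** For $d=4$, the generator $(1-x)_+^2(1-x/(1+\eta))$ has defect $O(\eta^3)$, but its distance from $\Psi_4$ is at least of order $\eta^2$. Thus Proposition 2.2 has no analogue in dimension four.

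**Proposition 3.2.** *There is an absolute constant $L_0\ge1$ with the following property. In the notation of Theorem 2.1, suppose that $L\ge L_0$, $L<n\le\infty$ and $n\ge512LH$. Put $j=\lfloor L/H\rfloor$. Then*
$$
\psi(x)=\frac1{1+4\delta}\Bigl\{e^{-x}\Bigl(1-\frac x{4L}\Bigr)^j+4\delta e^{-x/2}\Bigr\}
$$
*is a generator with $\delta_d(\psi)\le\delta$ and $\rho_d(\psi)\gtrsim1/(LH)$.*

*Proof of the lower bound in Theorem 2.1.* Proposition 3.1 with $\eta=\delta^{1/n}/48$ gives $\Omega_d(\delta)\gtrsim\delta^{2/n}/n$ for every finite $d$. This settles the case $n\le L$. It also settles $L<n<512LH$, where $\delta^{2/n}\ge e^{-2}$. If $L\ge L_0$, Proposition 3.2 covers the remaining values of $n$.

For all $d\ge3$ we have
$$
\min\{\delta/L,\ L^{-2}\}\le\omega_d(\delta)\le1. \tag{3.1}
$$
So for $L<L_0$ we obtain $\Omega_d(\delta)\ge\Omega_d(e^{-L_0})\gtrsim1\ge\omega_d(\delta)$. □

## 4. Approximation by $\ell_1$-norm symmetric distributions

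Let $\mathbf S_d$ be uniform on the unit simplex and independent of $\mathbf X$. By [12, Section 3], a positive random vector $\mathbf X$ with survival function $\psi(\|\mathbf x\|_1)$ is distributed as $\|\mathbf X\|_1\mathbf S_d$. This statement is stable with no loss in the exponent.

**Theorem 4.1.** *For each $2\le d<\infty$ there is a constant $A_d$ with the following property. Let $\psi$ be a generator and let $\mathbf X$ be a random vector in $(0,\infty)^d$ such that*
$$
|P(\mathbf X>\mathbf x)-\psi(\|\mathbf x\|_1)|\le\varepsilon,\qquad\mathbf x\in[0,\infty)^d.
$$
*Then $\varphi(t)=E(1-t/\|\mathbf X\|_1)_+^{d-1}$ belongs to $\Psi_d$, and $\|\varphi-\psi\|\le A_d\varepsilon$. Hence the survival functions of $\mathbf X$ and $\|\mathbf X\|_1\mathbf S_d$ differ by at most $(1+A_d)\varepsilon$.*

The proof is in Appendix C. To state the consequence for copulas, let $e_d(\psi)$ be the uniform distance from $C_\psi$ to the set of all $d$-dimensional copulas. Let $e_d^{\mathrm A}(\psi)$ be its distance to the Archimedean ones.

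**Corollary 4.1.** *For $3\le d<\infty$ and every generator $\psi$,*
$$
A_d^{-1}\rho_d(\psi)\le e_d(\psi)\le e_d^{\mathrm A}(\psi)\le(d+1)\rho_d(\psi).
$$
*Moreover, $e_d^{\mathrm A}(\psi)\lesssim\delta_d(\psi)^{2/(d-1)}$. For each $d$ this exponent is optimal, even with $e_d$ in place of $e_d^{\mathrm A}$.*

*Proof.* Let $\mathbf U$ have a copula $C$ as its distribution function, and put $X_i=\psi^{-1}(U_i)$. Then $P(\mathbf X>\mathbf x)=C(\psi(x_1),\dots,\psi(x_d))$. Theorem 4.1 applies with $\varepsilon=\|C-C_\psi\|$ and gives the first inequality. The second is trivial.

For the third, take $\varphi\in\Psi_d$ and $x_i=\psi^{-1}(u_i)$. Copulas are 1-Lipschitz in each argument, so $|C_\varphi(\mathbf u)-\varphi(\sum x_i)|\le d\|\varphi-\psi\|$. It remains to recall that $C_\psi(\mathbf u)=\psi(\sum x_i)$.

The last assertions follow from Theorem 2.1 as in Corollary 2.1, because $d+1\le2n$ and $e_d^{\mathrm A}\le1$. □

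## 5. Practical implications

Suppose that the box inequalities for a proposed generator have been verified, over all boxes, up to a tolerance $\delta$. In a fixed dimension $d\ge3$, a tolerance of order $\varepsilon^{(d-1)/2}$ guarantees that an Archimedean copula lies within $\varepsilon$ of $C_\psi$. By Corollary 4.1 no larger order suffices, even if arbitrary copulas are admitted as approximants.

Certifying a frailty model is much more demanding. Even when all dimensions are checked, an error of at most $\varepsilon$ in the generator is guaranteed only when $\log(1/\delta)$ is at least of order $\varepsilon^{-1/2}$.

## Appendix A: Proofs from Section 2

**Proof of Proposition 2.1.** Subtract from $F$ its chord over $[a,b]$. Suppose that the difference has maximum $M>0$, attained at $c$. With $h=\min(c-a,b-c)$ we get
$$
-\delta\le\nabla_h^2F(c-h)\le0-2M+M.
$$
So $F$ exceeds each of its chords by at most $\delta$. The envelope $G$ is the infimum of the chords, which proves the first claim.

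For a generator $\psi$ and $\varepsilon\in(0,1)$, the envelope lies between $(1-\varepsilon)(1-x/r)_+$ and $\psi$ when $r$ is small enough. It is therefore a convex generator. □

**Proof of Proposition 2.2.** Write $\delta=\delta_3(f)$.

*Step 1: comparison of second differences.* Let $F\in\mathcal C_0$ have $\delta_2(F)\le\delta$. Proposition 2.1 and the monotonicity of the slopes of a convex function give
$$
\frac{\nabla_hF(x)}h-\frac{\nabla_kF(y)}k\ge-\frac\delta h-\frac\delta k,\qquad x+h\le y.
$$
Now let $x+2h\le y$. Apply this inequality to $\nabla_hf$ at the points $x,x+h$ and divide by $h$. Apply it to $\nabla_kf$ at the points $x+h,y$ and divide by $k$. Adding the results gives
$$
\frac{\nabla_h^2f(x)}{h^2}-\frac{\nabla_k^2f(y)}{k^2}\ge-\delta\Bigl(\frac1h+\frac1k\Bigr)^2\ge-\frac{2\delta}{h^2}-\frac{2\delta}{k^2}. \tag{A.1}
$$
For $z>0$ define
$$
\kappa(z)=\inf\Bigl\{\frac{\nabla_h^2f(x)+2\delta}{h^2}:\ x\ge0,\ h>0,\ x+2h\le z\Bigr\},\qquad F_z(x)=f(x)-\frac{\kappa(z)x^2}2.
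$$
The function $\kappa$ is nonincreasing, and it is nonnegative because $\delta_2(f)\le\delta$. We have $\nabla_h^2F_z\ge-2\delta$ on $[0,z]$ by definition, and $\nabla_h^2F_z\le2\delta$ on $[z,\infty)$ by (A.1). By Proposition 2.1, $F_z$ is within $\delta$ of a convex function on $[0,z]$ and within $\delta$ of a concave function on $[z,\infty)$.

*Step 2: duality.* By the Hahn–Banach theorem it suffices to prove $\int f\,d\mu\ge-3\delta$ for every signed measure $\mu$ on $[0,\infty)$ with total variation $\|\mu\|\le1$ and
$$
g(r):=\tfrac12\int(r-x)_+^2\,\mu(dx)\ge0\quad\text{for all }r.
$$
We may take $\mu$ to be finitely supported. Indeed, round the positive part of $\mu$ down to the grid $\{0,1/N,\dots,N\}$. Round the negative part up, discarding what lies beyond $N$. This does not decrease $g$ or increase $\|\mu\|$, and the integral of $f$ converges to its original value as $N\to\infty$.

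Now $u=g'$ is continuous and piecewise linear, vanishes on $(-\infty,0]$, and satisfies $u''=\mu$. Let $(a_i,b_i)$, $i=1,\dots,m$, be the bounded components of $\{u\ne0\}$, from left to right. Put $u_i=u\mathbf 1_{(a_i,b_i)}$ and $\mu_i=u_i''$. The slopes $u'(a_i+)$ and $u'(b_i-)$ have opposite signs, so their absolute values add up to $|\mu((a_i,b_i))|$. Thus $\|\mu_i\|\le2|\mu|((a_i,b_i))$, and $\sum\|\mu_i\|\le2$.

*Step 3: bounded components.* The measure $\mu_i$ annihilates affine functions, and
$$
\int(r-x)_+\,\mu_i(dx)=u_i(r),\qquad\int\frac{x^2}2\,\mu_i(dx)=\int u_i.
$$
On a finite set, a convex function agrees with an affine function plus a nonnegative combination of functions $(r-x)_+$. Hence $\int G\,d\mu_i\ge0$ if $u_i\ge0$ and $G$ is convex on $[a_i,b_i]$. The same holds if $u_i\le0$ and $G$ is concave.

Set $z_i=b_i$ in the first case and $z_i=a_i$ in the second. In the second case $a_i>0$, because $g\ge0$. With $\kappa_i=\kappa(z_i)$, Step 1 yields
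$$
\int f\,d\mu_i\ge\kappa_i\int u_i-\delta\|\mu_i\|.
$$
Since $\kappa_1\ge\dots\ge\kappa_m\ge\kappa_{m+1}:=0$, summation by parts gives
$$
\sum_i\kappa_i\int u_i=\sum_i(\kappa_i-\kappa_{i+1})g(b_i)\ge0.
$$
Therefore $\sum_i\int f\,d\mu_i\ge-2\delta$.

*Step 4: the unbounded component.* Suppose that $\{u\ne0\}$ has a component $(a,\infty)$. There $u>0$, since $u$ is eventually affine and $g\ge0$. The measure $\mu_*=(u\mathbf 1_{(a,\infty)})''$ satisfies
$$
\|\mu_*\|=|\mu([0,a])|+|\mu|((a,\infty))\le1.
$$
Its integrals against $1$ and against each $(r-x)_+$ are nonnegative.

Proposition 2.1 provides a convex $G$ with $f\le G\le f+\delta$. Being bounded, $G$ is nonincreasing, and it is nonnegative because $f$ vanishes at infinity. On the support of $\mu_*$ it thus agrees with a nonnegative combination of $1$ and functions $(r-x)_+$. It follows that $\int f\,d\mu_*\ge-\delta$.

Since $\mu=\sum\mu_i+\mu_*$, the first claim is proved. The second follows from (2.1). □

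In higher dimensions we average $\psi$ over random dilations. The next lemma bounds the change that this causes.

**Lemma 1.** *Let $\psi$ be a generator, let $Y>0$ have mean one, and let $\sigma\in\{-1,1\}$. Then*
$$
\sup_x|E\psi(xY^\sigma)-\psi(x)|\le12\delta_3(\psi)+6\operatorname{Var}Y.
$$

*Proof.* For $a\ge0$, the function $k(y)=(1-ay^\sigma)_+^2$ takes values in $[0,1]$ and has a locally Lipschitz derivative. Direct calculation gives $|k'(1)|\le1/2$ and $|k''(y)|\le2/y^2$ almost everywhere. Hence
$$
|k(y)-k(1)-k'(1)(y-1)|\le6(y-1)^2.
$$
For $y\ge1/2$ this is Taylor's theorem, and for $y<1/2$ the left side is at most $3/2$. Taking expectations and mixing over $a$ gives the bound $6\operatorname{Var}Y$ for members of $\Psi_3$. Now use $\rho_3(\psi)\le6\delta_3(\psi)$. □

We also need to control differences taken with respect to a dilation parameter. Let $\tau_yf=f(\cdot+y)$. Say that an operator has *order $q$ and weight at most $w$* if it is a finite sum of terms $c\,\tau_y\nabla_{h_1}\cdots\nabla_{h_q}$, with $c,y,h_i\ge0$, whose coefficients $c$ add up to at most $w$. Under composition, orders add and weights multiply. An operator $T$ of order $d$ and weight at most $w$ satisfies $Tf\ge-w\delta_d(f)$. For a sequence $a(t)$, write $Da(t)=a(t)-a(t+1)$.

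**Lemma 2.** *For $h\ge0$ and integers $q\ge0$, $t\ge1$, the operator $D^q(\nabla_{th}/t)$ has order $q+1$ and weight at most $2^{q+1}/t$.*

*Proof.* The case $q=0$ is clear, so let $q\ge1$. Put
$$
P_t(z)=\sum_{i<t}\binom{i+q}qz^i,\qquad R_t(z)=(1-z)^{q+1}P_t(z),\qquad b_t=\binom{t-1+q}q,
$$
with $P_0=0$ and $b_0=0$. Thus $P_t$ is a Taylor polynomial of $(1-z)^{-q-1}$. With $\mathrm B$ denoting the beta function,
$$
D^q\frac{1-z^t}t=\int_z^1v^{t-1}(1-v)^q\,dv=\mathrm B(t,q+1)R_t(z). \tag{A.2}
$$
The second equality holds because the integral is a polynomial of degree $t+q$, is divisible by $(1-z)^{q+1}$, and equals $\mathrm B(t,q+1)$ modulo $z^t$.

We show by induction on $t$ that, for every $h$, the operator $R_t(\tau_h)$ has order $q+1$ and weight at most $2(q+1)b_t$. Let $s=\max\{0,\lfloor(t-q)/2\rfloor\}$. Then
$$
R_t(z)=R_s(z^2)+(1-z)^{q+1}\bigl[P_t(z)-(1+z)^{q+1}P_s(z^2)\bigr].
$$
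The polynomial $(1+z)^{q+1}P_s(z^2)$ has degree less than $t$. Since $(1+z)^{q+1}(1-z^2)^{-q-1}=(1-z)^{-q-1}$, its coefficients are at most those of $P_t$, with equality in degrees below $2s$. The bracket therefore has at most $t-2s\le q+1$ nonzero coefficients, all in $[0,b_t]$. Also $b_s\le b_t/2$, because $s\le t/2$ and $q\ge1$. This completes the induction.

Finally, substitute $z=\tau_h$ in (A.2), and use $\mathrm B(t,q+1)b_t=1/(t+q)$ and $q+1\le2^q$. □

**Proposition A.1.** *Let $4\le d<\infty$, and let $\psi$ be a generator with $\delta_d(\psi)\le\delta$. For every integer $N\ge d$,*
$$
\operatorname{dist}(\psi,\mathcal M_d)\le12\delta+\frac{2d}{N^2}+\frac2{N^2}\Bigl(\frac{16eN}n\Bigr)^n\delta.
$$

*Proof.* Put $p=d-3$ and $\chi(x)=D^p[t^{-3}\psi(tx)]_{t=N}$, so that $\chi\in\mathcal C_0$.

*Step 1: reduction to dimension three.* We have
$$
\nabla_{h_1}\nabla_{h_2}\nabla_{h_3}\chi(x)=\Bigl(D^p\Bigl[\tau_{tx}\prod_{i=1}^3\frac{\nabla_{th_i}}t\Bigr]_{t=N}\psi\Bigr)(0).
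$$
Expand by the rule $D(ab)(t)=Da(t)\,b(t)+a(t+1)\,Db(t)$. The result is a sum of $4^p$ products
$$
D^{p_0}\tau_{tx}\prod_{i=1}^3D^{p_i}(\nabla_{th_i}/t),\qquad p_0+\dots+p_3=p,
$$
in which each factor is evaluated at some integer $t\ge N$. Here $D^{p_0}\tau_{tx}=\tau_{tx}\nabla_x^{p_0}$. By Lemma 2, each product has order $d$ and weight at most $2^{p+3}N^{-3}$. So $\delta_3(\chi)\le8^{p+1}N^{-3}\delta$, and Proposition 2.2 gives
$$
\operatorname{dist}(\chi,\mathcal M_3)\le3\cdot8^{p+1}N^{-3}\delta. \tag{A.3}
$$

*Step 2: return to dimension $d$.* Let $\mathcal Bf(x)=Ef(x/\beta)$, where $\beta\sim\operatorname{Beta}(3,p)$. This operator is a contraction. It maps $(1-x/r)_+^2$ to $(1-x/r)_+^n$, because the product of independent $\operatorname{Beta}(1,2)$ and $\operatorname{Beta}(3,p)$ variables is $\operatorname{Beta}(1,n)$. Hence $\mathcal B\mathcal M_3\subseteq\mathcal M_d$.

A change of variable shows that
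$$
t^{-3}\mathcal B\psi(tx)=\frac{n!}2\int_t^\infty\psi(wx)\,w^{-d}\,\frac{(w-t)^{p-1}}{(p-1)!}\,dw.
$$
The function $D^p[(w-t)_+^{p-1}/(p-1)!]_{t=N}$ is the density of $T=N+U_1+\dots+U_p$, where the $U_i$ are independent and uniform on $[0,1]$. Consequently,
$$
\mathcal B\chi(x)=\frac{n!}2E(T^{-d})\,E\psi(xZ),
$$
where the law of $Z$ is that of $T$ reweighted by $T^{-d}$. Since $T\le2N$, (A.3) yields
$$
\operatorname{dist}\bigl(E\psi(\cdot\,Z),\mathcal M_d\bigr)\le\frac{6\cdot8^{p+1}(2N)^d}{n!\,N^3}\,\delta\le\frac2{N^2}\Bigl(\frac{16eN}n\Bigr)^n\delta. \tag{A.4}
$$

*Step 3: the variance of $Z$.* Realize $Z$ as $N+\sum V_i$, where $(V_1,\dots,V_p,\Lambda)$ has density proportional to $\lambda^{d-1}e^{-\lambda(N+\sum v_i)}$ on $[0,1]^p\times(0,\infty)$. Given $\Lambda$, the $V_i$ are independent, so $\operatorname{Var}(Z\mid\Lambda)\le d/4$. The derivative of $\lambda\mapsto E(Z\mid\Lambda=\lambda)$ is minus this conditional variance. Therefore
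$$
\operatorname{Var}Z\le\frac d4+\frac{d^2}{16}\operatorname{Var}\Lambda.
$$
Given $Z$, the variable $\Lambda$ is gamma distributed with shape $d$ and rate $Z\ge d$. Thus
$$
\operatorname{Var}\Lambda=d\,E(Z^{-2})+d^2\operatorname{Var}(1/Z)\le\frac1d+\frac{\operatorname{Var}Z}{d^2}.
$$
Together these give $\operatorname{Var}Z\le d/3$, so $Y=Z/EZ$ has variance at most $d/(3N^2)$. The cone $\mathcal M_d$ is invariant under dilations, so (A.4) also holds with $Y$ in place of $Z$. Lemma 1 finishes the proof. □

For large $d$ we approximate directly by completely monotone functions. The argument is in the spirit of the real inversion formulas for Laplace transforms.

**Proposition A.2.** *Let $j\ge1$ and $q\ge2$ be integers, and let $\psi$ be a generator with $\delta_{jq}(\psi)\le\delta$ and $\delta_3(\psi)\le\delta$. Then*
$$
\rho_\infty(\psi)\le(eq)^{2j}\delta+12\delta+\frac{12}{j\log^2q}.
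$$

*Proof.* Put $m=jq$ and $M=(eq)^j$, so that $\sum_{i\le j}\binom mi\le M$. Give the box $\prod(x_i,x_i+h_i]$ in $(0,\infty)^m$, where $h_i\le\infty$, the mass $\nabla_{h_1}\cdots\nabla_{h_m}\psi(\sum x_i)\ge-\delta$. This mass extends additively to finite unions of boxes.

Let $B_t$ be the set of points with at least $j$ coordinates exceeding $t$, and let $G(t)$ be its mass. By inclusion–exclusion, $G(t)=\sum_{i=j}^mc_i\psi(it)$, where the $c_i$ depend only on $m$ and $j$. In particular $G\in\mathcal C_0$, and $G(0)=1$.

Classifying points by the first $j$ coordinates that exceed $t$ partitions $B_t$ into $\binom mj$ boxes. Its complement is a disjoint union of $\sum_{i<j}\binom mi$ boxes. So for $s<t$ the set $B_s\setminus B_t$ is a disjoint union of at most $M^2$ boxes, and
$$
G(s)-G(t)\ge-M^2\delta.
$$
Letting $t\to\infty$ also gives $G\ge-M^2\delta$. Hence $G^*(t)=(\min_{s\le t}G(s))_+$ is within $M^2\delta$ of $G$. It is the survival function of a random variable $W\in(0,\infty)$. If $\xi$ is standard exponential, then $x\mapsto EG^*(x/\xi)=Ee^{-x/W}$ belongs to $\Psi_\infty$.

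Let $Z$ be the $j$th largest of $m$ independent standard exponential variables. We claim that
$$
EG(x/\xi)=E\psi(x/Z).
$$
For $\psi(y)=e^{-wy}$ with $w>0$, we have $G(t)=P(Z>wt)$, and both sides equal $P(\xi Z>wx)$. Both sides are bounded linear functionals of $\psi\in\mathcal C_0$, and the exponentials span a dense subspace. This proves the claim. Thus $E\psi(\cdot/Z)$ is within $M^2\delta$ of $\Psi_\infty$.

By Rényi's representation of exponential order statistics,
$$
EZ=\sum_{i=j}^m\frac1i\ge\log q,\qquad\operatorname{Var}Z=\sum_{i=j}^m\frac1{i^2}\le\frac2j.
$$
Now apply Lemma 1 with $Y=Z/EZ$ and $\sigma=-1$. □

**Proof of the upper bound in Theorem 2.1.** Let $\delta_d(\psi)\le\delta$. By (3.1) and $\rho_d\le1$, we may assume $L\ge100$. Proposition 2.2 then covers $d=3$.

Suppose that $3\le n\le L/5$. Take $N=\lfloor n\delta^{-1/n}/44\rfloor$. Since $\delta^{-1/n}\ge e^5$, we have $N\ge3n\ge d$ and $N\ge n\delta^{-1/n}/88$. As $16e<44$, Proposition A.1 and (2.1) give
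$$
\rho_d(\psi)\le24\delta+\frac{4(d+1)}{N^2}\lesssim\frac{\delta^{2/n}}n.
$$
The last step uses $\delta^{1-2/n}\le e^{-5(n-2)}\le1/n$.

Suppose instead that $n>L/5$, and set $H=1$ if $n\le L$. In all such cases,
$$
1\le H\le L,\qquad n\ge Le^{H-1}/5,\qquad\omega_d(\delta)\ge e^{-10}/(LH).
$$
Choose $j=\lceil L/(20H)\rceil$ and $q=\lceil e^{H/20}\rceil$. Then $j\le0.06L$ and $2\le q\le2e^{H/20}\le3e^{H-1}$, so $jq\le n$. Furthermore,
$$
2j\log(eq)\le2\Bigl(\frac L{20H}+1\Bigr)\Bigl(2+\frac H{20}\Bigr)\le\frac L2,\qquad j\log^2q\ge\frac{LH}{8000}.
$$
Proposition A.2 gives $\rho_d(\psi)\le\rho_\infty(\psi)\lesssim e^{-L/2}+1/(LH)\lesssim1/(LH)$. □

## Appendix B: Proofs from Section 3

Put $\Gamma_n(v)=((1+v^{1/n})/2)^n$ and $\Gamma_\infty(v)=\sqrt v$. The next lemma is a quantitative use of the lower bound in [12, Proposition 4.6].

**Lemma 3.** *If $f\in\mathcal C_0$ and $0<f(2x)\le1$, then*
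$$
\operatorname{dist}(f,\Psi_d)\ge\frac{f(x)-\Gamma_n(f(2x))}{1+1/(2f(2x))}.
$$

*Proof.* Every $\varphi\in\Psi_d$ satisfies $\varphi(x)\le\Gamma_n(\varphi(2x))$. For finite $d$, apply the triangle inequality in $L^n(\nu)$ to $(1-x/r)_+\le\{1+(1-2x/r)_+\}/2$. For $d=\infty$, use the Cauchy–Schwarz inequality. The claim follows because $0\le\Gamma_n'(v)\le1/(2v)$ on $(0,1]$. □

We shall also use Minkowski's theorem on mixed volumes [16, Section 5.1]. For nonempty compact convex sets $P,P'\subset\mathbb R^n$, it states that
$$
\operatorname{vol}((1-\lambda)P+\lambda P')=\sum_{i=0}^nV_i\binom ni(1-\lambda)^i\lambda^{n-i},\qquad0\le\lambda\le1,
$$
with all $V_i\ge0$. The numbers $V_i$ in such an expansion are called the *Bernstein coefficients* of the polynomial. Mixed volumes of parallel sections of a cube were studied, for a different purpose, in [7].

**Proof of Proposition 3.1.** *The defect.* It suffices to treat $f(x)=(1-x)_+^j(1+\eta-x)^{n-j}$, which equals $(1+\eta)^{n-j}\psi(x)$.

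Let $Q=\prod[x_i,x_i+h_i]\subset[0,\infty)^d$ with $h_i>0$. For a vertex $v$ of $Q$, let $|v|$ be the sum of its coordinates. Let $\epsilon_v=\pm1$ according as $v$ uses an even or odd number of upper endpoints. We must bound $V=\sum_v\epsilon_vf(|v|)$ from below. Since $1+\lambda\eta-|v|=(1-\lambda)(1-|v|)+\lambda(1+\eta-|v|)$, the number $V$ is a Bernstein coefficient of
$$
\pi(\lambda)=\sum_{|v|<1}\epsilon_v(1+\lambda\eta-|v|)^n.
$$

For $0\le\lambda\le1$, let $P_\lambda$ be the projection of the section $Q\cap\{\sum z_i=1+\lambda\eta\}$ onto the first $n$ coordinates. By inclusion–exclusion, $n!\operatorname{vol}P_\lambda=\sum_v\epsilon_v(1+\lambda\eta-|v|)_+^n$. Hence
$$
|\pi(\lambda)-n!\operatorname{vol}P_\lambda|\le2^d\eta^n. \tag{B.1}
$$
Put $K_\lambda=(1-\lambda)P_0+\lambda P_1$, understood to be empty if $P_0$ or $P_1$ is empty. By convexity, $K_\lambda\subseteq P_\lambda$.

Conversely, let $z$ be a point of the section at $\ell_1$-distance at least $\eta$ from every vertex. This means that $\sum_i\min(z_i-x_i,\,x_i+h_i-z_i)\ge\eta$. Choose $w$ with
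$$
0\le w_i\le\min(z_i-x_i,\,x_i+h_i-z_i),\qquad\sum w_i=\eta.
$$
The points $z-\lambda w$ and $z+(1-\lambda)w$ lie in $Q$ and have coordinate sums $1$ and $1+\eta$. So $z$ projects into $K_\lambda$.

It follows that $P_\lambda\setminus K_\lambda$ is covered by $2^d$ balls of $\ell_1$-radius $\eta$ in $\mathbb R^n$, each of volume $(2\eta)^n/n!$. With (B.1) and $n\ge2$, this gives
$$
|\pi(\lambda)-n!\operatorname{vol}K_\lambda|\le2^d(1+2^n)\eta^n\le(8\eta)^n,\qquad0\le\lambda\le1. \tag{B.2}
$$

The Bernstein coefficients of a polynomial of degree at most $n$ are bounded in absolute value by $6^n$ times its uniform norm on $[0,1]$. To see this, interpolate at the points $i/n$. The Lagrange polynomial $\prod_{l\ne i}(n\lambda-l)/(i-l)$ has Bernstein coefficients bounded by $n^n/(i!(n-i)!)$, because $n\lambda-l=(n-l)\lambda-l(1-\lambda)$. These bounds add up to $(2n)^n/n!\le6^n$.

By Minkowski's theorem, $n!\operatorname{vol}K_\lambda$ has nonnegative Bernstein coefficients. So (B.2) yields $V\ge-(48\eta)^n$.

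*The distance.* Let $\theta=j/n\in[1/2,2/3]$, $s=\psi^{1/n}$ and $x_0=1/(4n)$. On $[0,2x_0]$ we have $s\ge1-1/(2n)\ge3/4$ and
$$
s''(x)=-\theta(1-\theta)\,s(x)\Bigl(\frac\eta{(1-x)(1+\eta-x)}\Bigr)^2\le-\frac{\eta^2}{24}.
$$
Thus $s(x_0)-\{1+s(2x_0)\}/2\ge\eta^2x_0^2/48$. On $[1-1/(2n),1]$ the derivative of $y^n$ is at least $n/2$, so
$$
\psi(x_0)-\Gamma_n(\psi(2x_0))\ge\frac{\eta^2}{1536n}.
$$
Since $\psi(2x_0)\ge1/2$, Lemma 3 completes the proof. □

**Proof of Proposition 3.2.** Put $K=4L$ and $f(x)=e^{-x}(1-x/K)^j$. Note that $1\le j\le K/4$.

*The function $\psi$ is a generator.* The derivative
$$
f'(x)=-e^{-x}(1-x/K)^{j-1}\bigl(1-(x-j)/K\bigr)
$$
is nonpositive on $[0,K]$. For $x>K$,
$$
|f'(x)|\le e^{-x}(x/K)^j\le e^{-3x/4}\le\delta e^{-x/2}.
$$
So $\psi$ decreases strictly from $1$ to $0$. Also $f-\psi=4\delta(\psi-e^{-x/2})$, whence $\|f-\psi\|\le4\delta$.

*The defect.* Since $e^{-x/2}$ is completely monotone, $\delta_d(\psi)\le\delta_d(f)$. Fix steps $h_1,\dots,h_m\ge0$, where $m\le d$ is finite. For $J\subseteq\{1,\dots,m\}$ let
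$$
g_{y,J}(t)=e^{-ty}\prod_{i\in J}(1-e^{-th_i}).
$$
With $\mathcal D=1+K^{-1}\partial_t$, we have $\nabla_{h_1}\cdots\nabla_{h_m}f(x)=\mathcal D^jg_{x,\{1,\dots,m\}}(1)$ and
$$
\mathcal Dg_{y,J}=\Bigl(1-\frac yK\Bigr)g_{y,J}+\sum_{i\in J}\frac{h_i}K\,g_{y+h_i,\,J\setminus\{i\}}. \tag{B.3}
$$
If $H=L$, then $j=1$, and (B.3) gives the lower bound $-(x/K-1)_+e^{-x}\ge-e^{-K}\ge-\delta$. This includes the case $d=\infty$.

Otherwise $d$ is finite and $H=1+\log(n/L)$. Iterate (B.3) $j$ times. A term in which $l$ indices have been removed ends in some $g_{y,J}(1)\in[0,e^{-y}]$, where $y$ is $x$ plus the sum of the removed steps. There are at most $\binom jld^l$ such terms.

Such a term can be negative only if $y>K$. In that case each of its factors $1-y'/K$ has $0\le y'\le y$, and so is at most $y/K\le e^{y/K}$ in absolute value. As $j\le K/4$, the absolute value of the term is at most
$$
e^{-3y/4}\prod_{i\notin J}\frac{h_i}K\le e^{-K/2}\prod_{i\notin J}\frac{h_ie^{-h_i/4}}K\le e^{-K/2}\Bigl(\frac2K\Bigr)^l.
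$$
Since $1+2d/K\le1+n/L\le e^H$, summing gives
$$
\delta_d(f)\le e^{-2L}(1+2d/K)^j\le e^{-2L+jH}\le\delta.
$$

*The distance.* Bernoulli's inequality gives $e^{-3}\le f(2)\le1$. Moreover,
$$
\frac{f(1)}{\sqrt{f(2)}}\ge(1+K^{-2})^{j/2}\ge1+\frac j{4K^2}\ge1+\frac1{128LH}.
$$
For finite $n\ge512LH$,
$$
\frac{\Gamma_n(f(2))}{\sqrt{f(2)}}=\cosh^n\Bigl(\frac{\log f(2)}{2n}\Bigr)\le e^{9/(8n)}\le1+\frac2n\le1+\frac1{256LH}.
$$
For $n=\infty$ this ratio equals one. Lemma 3 with $x=1$ now gives $\operatorname{dist}(f,\Psi_d)\ge c/(LH)$ for an absolute constant $c>0$. Therefore $\rho_d(\psi)\ge c/(LH)-4e^{-L}$. Since $H\le L$, this is at least $c/(2LH)$ once $L_0$ is large enough. □

## Appendix C: Proofs from Section 4

**Proof of Theorem 4.1.** Let $k(s)=(1-1/s)_+^n$, with $k(0)=0$. For $1\le m\le d$, the distributional derivative $k^{(m)}$ is a measure on $[1,\infty)$. It has a density that is $O(s^{-m-1})$, together with an atom at $1$ if $m=d$. Hence $s^{m-1}k^{(m)}(ds)/(m-1)!$ is a finite signed measure.

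For $J\subseteq\{1,\dots,d\}$ with $|J|=m\ge1$, let $\mathbf S_J$ be uniform on the unit simplex in the coordinates $J$ and zero in the others. Define a finite signed measure on $[0,\infty)^d$ by
$$
\Lambda_J(B)=\int P(s\mathbf S_J\in B)\,\frac{s^{m-1}}{(m-1)!}\,k^{(m)}(ds).
$$
Fix $\mathbf x\in(0,\infty)^d$. The function $s\mapsto s^{m-1}P(s\mathbf S_J<\mathbf x)/(m-1)!$ is the convolution of the indicators of $(0,x_i)$, $i\in J$. Therefore
$$
\Lambda_J\{\mathbf y:\mathbf y<\mathbf x\}=\Bigl(\prod_{i\in J}(\tau_{x_i}-1)\,k\Bigr)(0).
$$
Summing over $J$ shows that $\Lambda=\sum_{J\ne\emptyset}\Lambda_J$ satisfies $\Lambda\{\mathbf y<\mathbf x\}=k(\|\mathbf x\|_1)$. Let $A_d$ be the total variation of $\Lambda$. By Fubini's theorem, for any random vector $\mathbf X$ in $(0,\infty)^d$ and any $t>0$,
$$
E(1-t/\|\mathbf X\|_1)_+^n=\int P(\mathbf X>t\mathbf y)\,\Lambda(d\mathbf y). \tag{C.1}
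$$

Taking $\mathbf X=r\mathbf S_d$ in (C.1) shows that
$$
f(t)=\int f(t\|\mathbf y\|_1)\,\Lambda(d\mathbf y) \tag{C.2}
$$
for each $f(x)=(1-x/r)_+^n$. These functions span a dense subspace of $\mathcal C_0$. Indeed, if a finite signed measure $\mu$ annihilates them, then $\int(r-x)_+^n\,\mu(dx)=0$ for all real $r$, and differentiating $d$ times gives $\mu=0$. So (C.2) holds for $f=\psi$.

Subtracting (C.2) from (C.1) gives $|\varphi(t)-\psi(t)|\le A_d\varepsilon$. The last assertion follows because $\|\mathbf X\|_1\mathbf S_d$ has survival function $\varphi(\|\mathbf x\|_1)$. □
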